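\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A Short Proof of the Capacity Region of the Linear Deterministic Two-Way Diamond Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashraphijuo, Aggarwal and Wang showed that the two directions of a linear deterministic two-way diamond channel can operate at their cut-set bounds simultaneously, for arbitrary channel gains. Their proof uses nine relay strategies and a long case analysis. We give a short, self-contained proof with one strategy and no cases. First, we write down a routing for each direction alone. Then each relay transmits the sum of the two routings, with the backward one delayed by an extra time slot. One node decodes from the beginning of the block and the other from its end. The code is explicit, binary and error-free, and it has an overhead of two time slots per block.
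\end{abstract}

\begin{IEEEkeywords}
Two-way diamond channel, linear deterministic model, cut-set bound, routing, backward decoding.
\end{IEEEkeywords}

\section{Introduction}

The study of two-way channels goes back to Shannon \cite{Shannon}. In the two-way diamond channel, two nodes exchange messages through two parallel relays, so that each direction is a diamond network in the sense of Schein \cite{Schein}. We consider this channel in the linear deterministic model of Avestimehr, Diggavi and Tse \cite{ADT}.

For this model, the one-way diamond capacity is achieved by routing bits over non-interfering signal levels \cite[Sec.~IV-B]{ADT}. The capacity region of the two-way channel with a single relay was found in \cite{AST}. Ashraphijuo, Aggarwal and Wang \cite{AAW} treated two relays, and their main theorem says that neither direction has to give up any rate for the other. The difficulty is that a relay hears the sum of the two signals, so an operation chosen for one direction also acts on the other. In \cite{AAW} this is handled by nine relay strategies and combinations of them, selected according to the eight channel gains. Two of the strategies split further into nine and seven parameter regions, and the verification takes three sections and three appendices.

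General network coding theorems offer another route. Since each node knows its own message, the problem is a multicast of two messages to two destinations. When the relays keep all the levels they receive, the same region can therefore be read off from the noisy network coding theorem \cite[Theorem~1 and Eq.~(7)]{NNC}, whose deterministic multi-source case is credited there to Perron. The work then lies in the proof of that theorem, which uses random codebooks and joint typicality decoding over many blocks. Random linear codes for deterministic networks are studied in \cite{KM}.

In this paper, we prove the main theorem of \cite{AAW} directly. We design the two directions separately and add the two relay maps with a relative delay of one time slot. In one direction, each symbol is then disturbed only by its predecessor. In the other, it is disturbed only by its successor. Whatever these disturbances are, they can be removed by substitution. The proof needs no random coding, field extension, rank computation or max-flow min-cut theorem, and it invokes none of the cited results. The Gaussian results of \cite{AAW} are not considered here.

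Several ingredients are known. Our one-way routing is a closed-form version of that in \cite{ADT}, arranged to use only the levels that a relay keeps in the model of \cite{AAW}. Subtracting one's own signal is standard in two-way relaying \cite{AST,AAW}. Backward decoding appears in \cite{WvdM}, the use of a delay as a coding variable is familiar from algebraic network coding \cite{KoM}, and time offsets are used to peel apart superposed signals in \cite{GK}. Our contribution is the observation that one delay and two opposite decoding orders make the two one-way schemes compatible.

Section~II gives the model, the theorem and the outer bound. Section~III constructs the routing for one direction. Section~IV combines the two directions, and Section~V concludes.

\section{Capacity Region of the Deterministic Two-Way Diamond Channel}

\subsection{Channel Model}

We use the model of \cite{AAW}. Nodes $A$ and $B$ communicate through relays $R_1$ and $R_2$, and all four are full-duplex. For $u\in\{A,B\}$ and $k\in\{1,2\}$, the link from $u$ to $R_k$ has gain $n_{uk}$ and the link from $R_k$ to $u$ has gain $n_{ku}$. The gains are arbitrary non-negative integers, and there are no other links. We call the direction from $A$ to $B$ forward and the other one backward.

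Signals are vectors over $\mathbb F_2$, padded to a common length that is at least the largest gain. Their coordinates are called levels. We number \emph{transmit levels from the top} and \emph{receive levels from the bottom}, starting at $1$. A link of gain $n$ carries
\begin{equation}\label{link}
\text{transmit level } s\quad\text{to}\quad\text{receive level } n+1-s,\qquad 1\le s\le n,
\end{equation}
and carries nothing else. Bits arriving on the same level add modulo $2$. As in \cite{AAW}, relay $R_k$ keeps only its lowest $\max\{n_{kA},n_{kB}\}$ receive levels. (Everything below also holds if it keeps them all.)

At time $t$, let $X_{u,t}$ and $Y_{u,t}$ be the signals sent and received by node $u$. Let $T_{k,t}$ and $V_{k,t}$ be the signals sent and kept by $R_k$. Then
\begin{equation}\label{model}
V_{k,t}=H_{Ak}X_{A,t}+H_{Bk}X_{B,t},\qquad
Y_{u,t}=\sum_k H_{ku}T_{k,t},
\end{equation}
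where $H_{uk}$ and $H_{ku}$ are the binary matrices of the maps just described.

The messages $W_A$ and $W_B$ are independent and uniform on finite sets $\mathcal W_A$ and $\mathcal W_B$. In a code of length $m$, the signal $X_{u,t}$ is a function of $W_u$ and $Y_{u,1},\dots,Y_{u,t-1}$, and $T_{k,t}$ is a function of $V_{k,1},\dots,V_{k,t-1}$. Each node estimates the other message from its own message and its $m$ received signals. A pair $(R_A,R_B)$ of non-negative rates is achievable if there are codes with $m\to\infty$, vanishing error probability, and $\liminf \frac1m\log_2|\mathcal W_u|\ge R_u$ for both $u$.\footnote{As usual, rates are understood in the limit. This is needed for any scheme, since the relays have nothing to forward in the first time slot.} The capacity region is the convex hull of the achievable pairs.

\subsection{Capacity Region and Outer Bound}

\begin{theorem}[{\cite[Theorem~1]{AAW}}]\label{main}
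For all channel gains, the capacity region of the linear deterministic two-way diamond channel consists of the non-negative pairs $(R_A,R_B)$ with
\begin{align*}
R_A&\le C_{AB}\triangleq\min\bigl\{\max\{n_{A1},n_{A2}\},\ \max\{n_{1B},n_{2B}\},\ n_{A1}+n_{2B},\ n_{A2}+n_{1B}\bigr\},\\
R_B&\le C_{BA}\triangleq\min\bigl\{\max\{n_{B1},n_{B2}\},\ \max\{n_{1A},n_{2A}\},\ n_{B1}+n_{2A},\ n_{B2}+n_{1A}\bigr\}.
\end{align*}
\end{theorem}

The four terms in $C_{AB}$ correspond to the four sets $S$ of relays that a cut can place on the side of $A$. With $\max\emptyset=0$,
\begin{equation}\label{cut}
C_{AB}=\min_S c(S),\qquad c(S)\triangleq\max_{k\notin S}n_{Ak}+\max_{k\in S}n_{kB}.
\end{equation}
The outer bound is the usual cut-set argument, which we include for completeness.

\begin{proof}[Proof of the outer bound]
Fix a code and a set $S$. Let $Z_t$ consist of the top $\max_{k\notin S}n_{Ak}$ levels of $X_{A,t}$ together with the vector $\sum_{k\in S}H_{kB}T_{k,t}$. By \eqref{link}, $Z_t$ takes at most $2^{c(S)}$ values.

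Consider node $B$ and the relays outside $S$. Their observations before time $t$, together with $W_B$, determine their transmissions at time $t$. These transmissions and $Z_t$ determine their observations at time $t$. By induction, the estimate made by $B$ is a function of $(W_B,Z_1,\dots,Z_m)$. For each value of $W_B$ it thus takes at most $2^{mc(S)}$ values, so it is correct with probability at most $2^{mc(S)}/|\mathcal W_A|$. Hence $R_A\le c(S)$. Exchanging $A$ and $B$ gives the bound on $R_B$.
\end{proof}

The next two sections show that $(C_{AB},C_{BA})$ is achievable.

\section{Routing in One Direction}

We first let $B$ be silent and route $C_{AB}$ bits from $A$ to $B$. In the lemma, $E_A$ places the bits on transmit levels, $F_k$ is the map applied by $R_k$, and $D_B$ reads off the result.

\begin{lemma}\label{route}
There are binary matrices $E_A$, $F_1$, $F_2$ and $D_B$ such that
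\begin{equation}\label{fwd}
D_B\Bigl(\sum_k H_{kB}F_kH_{Ak}\Bigr)E_A=I_{C_{AB}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $C=C_{AB}$. For $1\le i\le C$, we deliver bit $i$ to receive level $i$ of $B$. Among the relays that reach this level, we use one that hears $A$ best. So let
\[
g_i=\max\{n_{Ak}:\ n_{kB}\ge i\},
\]
and note that $g_1\ge g_2\ge\dots\ge g_C$. Taking $S=\{k: n_{kB}<i\}$ in \eqref{cut} gives
\begin{equation}\label{gi}
g_i\ge C+1-i.
\end{equation}
In particular $g_i>0$, so the maximum is attained at some index $k_i$.

Node $A$ sends bit $i$ on transmit level
\[
s_i=\max\{g_i,C\}+1-i.
\]
These levels are distinct because $s_i$ is strictly decreasing, and $1\le s_i\le g_i$ by \eqref{gi}. Bit $i$ therefore reaches $R_{k_i}$, on receive level
\[
g_i+1-s_i\le i\le n_{k_iB},
\]
which is a level that the relay keeps. The relay copies it to transmit level $n_{k_iB}+1-i$, and from there it arrives on level $i$ of $B$. All other transmit levels are set to zero. The lowest $C$ receive levels of $B$ then hold exactly the $C$ bits. Every step is linear, which gives \eqref{fwd}.
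\end{proof}

Exchanging $A$ and $B$ in Lemma~\ref{route} gives matrices $E_B$, $G_1$, $G_2$ and $D_A$ with
\begin{equation}\label{bwd}
D_A\Bigl(\sum_k H_{kA}G_kH_{Bk}\Bigr)E_B=I_{C_{BA}}.
\end{equation}

\section{Both Directions at Once}

\subsection{Transmission and Relay Strategy}

Fix $L\ge1$. The message of $A$ is a list $a_1,\dots,a_L\in\mathbb F_2^{C_{AB}}$, and that of $B$ is a list $b_1,\dots,b_L\in\mathbb F_2^{C_{BA}}$. Set $a_t=0$ and $b_t=0$ for $t\notin\{1,\dots,L\}$, and $V_{k,t}=0$ for $t\le0$. At times $t=1,\dots,L+2$, the nodes and the relays send
\begin{equation}\label{scheme}
X_{A,t}=E_Aa_t,\qquad X_{B,t}=E_Bb_t,\qquad
T_{k,t}=F_kV_{k,t-1}+G_kV_{k,t-2}.
\end{equation}

\subsection{Achieving the Cut-Set Rates}

\begin{proof}[Proof of achievability in Theorem~\ref{main}]
Every received signal is the sum of a linear function of the $a_t$ and a linear function of the $b_t$. Each node $u$ computes the part due to its own message and subtracts it from $Y_{u,t}$. Call the remainder $\widetilde Y_{u,t}$. Substituting \eqref{scheme} into \eqref{model} and using \eqref{fwd} and \eqref{bwd}, we obtain, for $1\le t\le L$,
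\begin{align}
D_B\widetilde Y_{B,t+1}&=a_t+Ma_{t-1},
& M&\triangleq D_B\Bigl(\sum_k H_{kB}G_kH_{Ak}\Bigr)E_A,\label{decB}\\
D_A\widetilde Y_{A,t+2}&=b_t+Nb_{t+1},
& N&\triangleq D_A\Bigl(\sum_k H_{kA}F_kH_{Bk}\Bigr)E_B.\label{decA}
\end{align}
Starting from $a_0=0$, node $B$ recovers $a_1,a_2,\dots,a_L$ in turn from \eqref{decB}. Starting from $b_{L+1}=0$, node $A$ recovers $b_L,b_{L-1},\dots,b_1$ in turn from \eqref{decA}. The code makes no errors, and its rate pair is
\[
\frac{L}{L+2}\,(C_{AB},C_{BA}).
\]
Letting $L\to\infty$ shows that $(C_{AB},C_{BA})$ is achievable, and hence so is every smaller pair.
\end{proof}

\begin{example}
Take $(n_{A1},n_{A2},n_{1B},n_{2B},n_{B1},n_{B2},n_{1A},n_{2A})=(6,4,5,7,6,8,7,5)$, the channel that illustrates the last case in \cite[Sec.~V]{AAW}. Here $C_{AB}=6$ and $C_{BA}=7$. Node $A$ puts its bits on levels $6,5,4,3,2,1$, and node $B$ puts its bits on levels $8,7,6,5,4,2,1$. At either relay, let $v^j$ and $w^j$ denote receive level $j$ at times $t-1$ and $t-2$. Listed from the top, the relay signals \eqref{scheme} are
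\begin{align*}
T_{1,t}&=(v^5+w^6,\ v^4+w^5,\ v^3,\ v^2,\ v^1,\ 0,\ 0,\ 0),\\
T_{2,t}&=(w^5,\ w^4+v^4,\ w^3,\ w^2,\ w^1,\ 0,\ 0,\ 0).
\end{align*}
With superscripts denoting coordinates, the disturbances are
\[
Ma=(0,0,a^3,a^4+a^5,a^5+a^6,a^6),\qquad Nb=(0,0,b^3,0,b^5,0,b^6).
\]
Both $I+M$ and $I+N$ have a zero third row. Adding the two routings without the extra delay would therefore fail in both directions.
\end{example}

\begin{remark}
The proof never uses that there are exactly two relays. For any number of parallel relays, it shows that the capacity region is $[0,C_{AB}]\times[0,C_{BA}]$, where $C_{AB}$ is defined by \eqref{cut} with $S$ ranging over all sets of relays, and $C_{BA}$ is defined symmetrically.
\end{remark}

\begin{remark}
The relay strategies of \cite{AAW} act on one received vector at a time. In \eqref{scheme} a relay stores two received vectors, and node $A$ decodes only at the end of the block. Both are allowed by the model of \cite{AAW}, and Theorem~\ref{main} places no restriction on memory or decoding delay.
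\end{remark}

\section{Conclusions}

We have derived the capacity region of the linear deterministic two-way diamond channel from one routing formula and one relay rule. The relative delay makes the end-to-end map of each direction block triangular in time, with identity blocks on the diagonal. The way the two routings interfere therefore has no effect on decodability, and the forward gains never have to be compared with the backward gains.

\end{document}
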